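# A SHORT PROOF OF THE CONVERGENCE OF LOW-PRECISION LORA TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank adaptation (LoRA) can be trained with every operand of every matrix product rounded to low precision. For a low-rank linear model with spectral initialization, Anonymous (2026) proved that such training converges linearly up to a quantization floor. Their floor contains an extra horizon-dependent term when the adapter rank exceeds the target rank. We give a short, self-contained proof of both results. Relative-error quantizers send zero to zero, so the surplus adapter coordinates never move and only the exact rank case needs analysis. There, one projection inequality contracts the whole Frobenius error, and an induction on two scalars finishes the proof. The argument also removes the horizon-dependent term and improves the contraction factor.

## 1 INTRODUCTION

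LoRA fine-tunes a frozen matrix $W^\natural$ by adding a trainable product $AB$ of two thin matrices (Hu et al., 2022). Its cost can be lowered further by rounding the tensors in the forward and backward passes. Each gradient is then computed with an error, and one must show that these errors do not spoil convergence.

Anonymous (2026) showed this for linear regression with a target update $\Delta$ of rank $r^*$ and adapters of rank $r\ge r^*$. Let $\epsilon$ be the relative rounding error, $d$ the input dimension, $\eta$ the stepsize, $\mu$ the least nonzero singular value of $\Delta$, and $\kappa$ its condition number. Their bound after $T$ steps is

$$
\|A_TB_T-\Delta\|_F\lesssim\sqrt r\left[\Big(1-\frac{\eta\mu}{64\kappa}\Big)^T+\epsilon\sqrt d+\mathbf 1_{\{r>r^*\}}\big(T\eta\epsilon\sqrt d\big)^2\right]. \tag{1}
$$

Their proof splits the error into four blocks and expands a recursion for each. It contracts these in operator norm with a Schur multiplier lemma, and closes a separate induction for each rank regime. We ask: *how much of this structure does the result need?*

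**Our theoretical results.** Under hypotheses no stronger than those for (1), we prove for every $r\ge r^*$ that

$$
\|A_TB_T-\Delta\|_F\lesssim\Big(1-\frac{\eta\mu}{4}\Big)^T+\epsilon\sqrt d .
$$

Theorems 4.2 and 4.3 make this precise. Beyond elementary linear algebra, the proof uses only the standard singular value bound for sub-Gaussian matrices.

**Our contributions.** Three observations shorten the argument.

- The over rank iteration is exactly the rank $r^*$ iteration padded with zeros (Lemma A.1). This eliminates the second induction.
- In exact rank, the error contracts as a whole in Frobenius norm (Lemmas A.2 and A.3). This replaces the block recursions and the Schur multiplier lemma.
- A Frobenius error of order $\epsilon\sqrt d$ keeps that order under sums, products and rounding (Lemma B.1). No expansion in the seven quantizers is needed.

**Notations.** We write $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\lambda_i(M)$ for the $i$-th largest singular value of $M$. A *constant* depends only on the bounds in Assumption 4.1 and on the sub-Gaussian norm of the data. In a matrix identity, $O(x)$ denotes a matrix of Frobenius norm at most a constant times $x$. The symbol $\lesssim$ hides a small enough constant in a hypothesis and a large enough constant in a conclusion. This is also the meaning of (1), as made explicit in Corollaries B.7 and B.11 of Anonymous (2026).

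## 2 RELATED WORK

**Theoretical analysis of LoRA.** Zhang et al. (2025) introduced the spectral initialization used here and proved linear convergence in full precision. They also observed that the rows of $B_0$ lie in the row space of $\Delta$, which we use. The quantized iteration, the bound (1), and the view of this iteration as perturbed gradient descent are due to Anonymous (2026). Theirs is the only earlier proof of (1) that we know.

**Gradient inequalities for matrix factorization.** Local linear convergence in exact rank is well understood for exact gradients; see, for example, Ma et al. (2021). Lemma A.2 is a variant of the known local Polyak–Łojasiewicz (PL) inequality for this problem (Josz & Ouyang, 2026; Elhishi et al., 2026). Elhishi et al. prove that inequality through a Schur complement in their Corollary 2.8. We avoid that step by freezing one factor at $B_0$. Both works show that the PL inequality can fail in over rank, which is why we remove the surplus coordinates first. It is folklore that exact gradient descent preserves a zero column of $A$ paired with a zero row of $B$. Our observation is that this survives all seven quantizers.

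**Optimization with inexact gradients.** Linear convergence under a PL inequality goes back to Polyak (1963). Our induction follows a familiar pattern: contract the residual, then sum the step lengths to stay near the initial point (Oymak & Soltanolkotabi, 2019). Stonyakin et al. (2022) carry this out with additive gradient errors, obtaining an error floor and a drift linear in the number of steps. Jain et al. (2017) prove stability under rounding for gradient descent on the matrix square root problem. Lemma B.1 is a standard forward error analysis in the style of Higham (2002). We do not invoke a theorem from any work discussed in this section.

## 3 THEORETICAL SETUP

The model and assumptions are those of Anonymous (2026).

### 3.1 Low-precision LoRA training

Let $X\in\mathbb R^{N\times d}$ hold the features and $Y\in\mathbb R^{N\times k}$ the labels, with $N\gg d$. The adapters are $A\in\mathbb R^{d\times r}$ and $B\in\mathbb R^{r\times k}$, where $r\le\min\{d,k\}$. The loss is $\frac1{2N}\|X(W^\natural+AB)-Y\|_F^2$.

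Training uses seven entrywise quantizers $\mathcal Q_i$, $i\in\{d,A,B,o,w,l,r\}$. The forward pass computes

$$
H_t=\mathcal Q_l\big(\mathcal Q_d(X)\mathcal Q_A(A_t)\big),\qquad
F_t=\mathcal Q_o\big(\mathcal Q_d(X)\mathcal Q_w(W^\natural)+H_t\mathcal Q_B(B_t)-Y\big),
$$

and the update is

$$
A_{t+1}=A_t-\frac\eta N\mathcal Q_d(X)^\top\mathcal Q_r\big(F_t\mathcal Q_B(B_t)^\top\big),\qquad
B_{t+1}=B_t-\frac\eta NH_t^\top F_t. \tag{2}
$$

**Spectral initialization.** Put $G=\frac1NX^\top(Y-XW^\natural)$. Let the diagonal matrix $S_r$ contain its $r$ largest singular values, including zeros if $r>\operatorname{rank}G$. With corresponding singular vectors $U_r$ and $V_r$, set

$$
A_0=U_rS_r^{1/2},\qquad B_0=S_r^{1/2}V_r^\top. \tag{3}
$$

### 3.2 Data model

The labels are $Y=X(W^\natural+\Delta)$. Hence $G=\widehat\Sigma\Delta$, where $\widehat\Sigma=X^\top X/N$.

**Assumption 3.1.** The target $\Delta$ has rank $r^*\le r$. The rows of $X$ are i.i.d., centered, isotropic and sub-Gaussian.

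We write $\lambda=\lambda_1(\Delta)$, $\mu=\lambda_{r^*}(\Delta)$ and $\kappa=\lambda/\mu$.

### 3.3 Quantization

**Assumption 3.2.** Each quantizer satisfies $|\mathcal Q_i(u)-u|\le\epsilon_i|u|$ for all $u\in\mathbb R$.

A mantissa of $M_i$ bits corresponds to $\epsilon_i=\Theta(2^{-M_i})$. We put $\epsilon_{\max}=\max_i\epsilon_i$ and $z=\epsilon_{\max}\sqrt d$.

## 4 MAIN THEORY

We keep the normalization under which (1) was stated.

**Assumption 4.1.** The quantities $\lambda$, $\mu$ and $\|W^\natural\|_{op}$ are $\Theta(1)$, and $r=O(1)$.

### 4.1 Exact Rank

**Theorem 4.2 (Exact rank).** *Let Assumptions 3.1, 3.2 and 4.1 hold with $r=r^*$. There are constants $c,C>0$ such that, for $N\ge Cd$, the following holds with probability at least $1-2e^{-cN}$. For all stepsizes and integer horizons $T\ge0$ with*

$$
0<\eta\le\frac1{4\lambda},\qquad(1+T\eta)\,\epsilon_{\max}\sqrt d\le c, \tag{4}
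$$

*the iteration (2) started from (3) satisfies*

$$
\|A_TB_T-\Delta\|_F\le C\left[\Big(1-\frac{\eta\mu}4\Big)^T+\epsilon_{\max}\sqrt d\right]. \tag{5}
$$

This contains Theorem 4.2 of Anonymous (2026). That theorem asserts (1) for $r=r^*$ and $T\ge1$, with probability $1-e^{-\Omega(N)}$, provided

$$
\eta\lesssim\frac{\lambda}{\kappa^3(1+\lambda)^3},\qquad z\lesssim\frac1T .
$$

These conditions imply (4), because the first fraction is at most $1/\lambda$ and $(1+T\eta)z\le(1+\eta)Tz$. The bound (5) implies (1), because $\kappa\ge1$ and $r\ge1$.

**Bit-level reading.** Let $\rho$ be either $\eta\mu/4$ or $\eta\mu/(64\kappa)$. Since $(1+T\eta)(1-\rho)^T=O(1)$, the condition $z\lesssim(1-\rho)^T$ implies the precision condition in (4). The error is therefore $O((1-\rho)^T)$ once

$$
\min_iM_i\ge\tfrac12\log_2d+T\log_2\frac1{1-\rho}+O(1).
$$

### 4.2 General Rank

**Theorem 4.3 (General rank).** *Under Assumptions 3.1 and 3.2, the products $A_tB_t$ generated by (2) and (3) are the same for all $r\ge r^*$. In particular, Theorem 4.2 holds unchanged for every $r\ge r^*$.*

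This contains Theorem 4.3 of Anonymous (2026). That theorem asserts (1), with its last term included, for $r\ge r^*$ and with probability $1-\exp(-\Omega(N/(1+T\eta)^2))$, provided

$$
\eta\lesssim\frac1{\kappa(1+\lambda)},\qquad z\lesssim\frac{\mu}{\kappa(\lambda+\kappa^2)(1+T\eta)^{3/2}} .
$$

The two right-hand sides are at most $1/\lambda$ and $1/(1+T\eta)$, so (4) holds again. Our conclusion has no term $(T\eta z)^2$, and our failure probability does not depend on $T$.

**Bit-level reading.** The mantissa length in Section 4.1 suffices for every $r\ge r^*$. In this model, surplus rank costs no extra bits.

## 5 PROOF SKETCH

The complete proof is in Appendices A and B. It tracks two scalars, the error and the distance from initialization:

$$
R_t=A_tB_t-\Delta,\qquad e_t=\|R_t\|_F,\qquad D_t=\|A_t-A_0\|_F+\|B_t-B_0\|_F .
$$

**Step 1: Remove the surplus rank.** Since $\operatorname{rank}G\le r^*$, the last $r-r^*$ columns of $A_0$ and rows of $B_0$ are zero. They stay zero because $\mathcal Q_i(0)=0$.

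**Step 2: Contract the error.** Near initialization, one step subtracts approximately $\eta(R_tB_0^\top B_0+A_tA_t^\top R_t)$ from $R_t$. The first summand controls the part of $R_t$ in the row space of $\Delta$. The rest of $R_t$ has its columns in the range of $A_t$, so the second summand controls it.

**Step 3: Bound the rounding error.** For bounded adapters, the computed gradients differ from the exact ones by $O(z)$. Together with Step 2, this gives

$$
e_{t+1}\le(1-\eta\mu/4)e_t+O(\eta z),\qquad D_{t+1}\le D_t+O\big(\eta(e_t+z)\big).
$$

**Step 4: Sum.** The first inequality yields (5). The second then yields $D_t=O(e_0+T\eta z)$, which keeps the iterates in the region where Steps 2 and 3 apply.

## 6 CONCLUSION AND LIMITATIONS

Both convergence theorems for low-precision LoRA follow from one exact rank argument, with an error floor independent of the horizon and of the surplus rank.

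Like (1), our bound concerns a linear model, plain gradient descent and a finite horizon. We do not track how $c$ and $C$ depend on the spectrum. Theorem 4.3 uses the exact zeros in (3). It follows that the rank dependence in the experiments of Anonymous (2026) must come from some departure from the stated model, such as an inexact SVD. We have not examined their implementation. Appendix C shows that our method still gives (1) when the gradient errors do not preserve zeros.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified, and no experiments were run.

## APPENDIX

**Proof roadmap.** Section A reduces to exact rank and analyzes one step. Section B bounds the rounding error and proves Theorems 4.2 and 4.3. Section C is a supplement and is not used in those proofs. Throughout, $0<\eta\le1/(4\lambda)$.

## A ALGEBRAIC REDUCTIONS AND ONE-STEP PROPAGATION

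### A.1 Removing the Surplus Rank

**Lemma A.1 (Zero padding).** *Let $(A_t',B_t')$ be the iterates of (2) and (3) with adapter rank $r^*$. The iterates with rank $r\ge r^*$ are*

$$
A_t=\begin{bmatrix}A_t'&0\end{bmatrix},\qquad B_t=\begin{bmatrix}B_t'\\0\end{bmatrix}.
$$

*Proof.* The matrix $G=\widehat\Sigma\Delta$ has rank at most $r^*$, so $S_r=\operatorname{diag}(S_{r^*},0)$. Using the same SVD of $G$ in both runs, the claim holds at $t=0$.

Suppose it holds at time $t$, and let primes mark the quantities of the rank $r^*$ run. Assumption 3.2 at $u=0$ gives $\mathcal Q_i(0)=0$, so entrywise quantization commutes with zero padding. Hence $H_t=[H_t'\ \ 0]$ and $H_t\mathcal Q_B(B_t)=H_t'\mathcal Q_B(B_t')$, which gives $F_t=F_t'$. Therefore

$$
\mathcal Q_r\big(F_t\mathcal Q_B(B_t)^\top\big)=\begin{bmatrix}\mathcal Q_r\big(F_t'\mathcal Q_B(B_t')^\top\big)&0\end{bmatrix},\qquad
H_t^\top F_t=\begin{bmatrix}H_t'^\top F_t'\\0\end{bmatrix}.
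$$

Substituting in (2) gives the claim at time $t+1$. □

### A.2 A Projection Inequality

**Lemma A.2 (Coercivity).** *Let $A\in\mathbb R^{d\times r^*}$, let $B,B_0\in\mathbb R^{r^*\times k}$, and put $R=AB-\Delta$. Suppose that $B_0$ has the same row space as $\Delta$, and that $\lambda_{r^*}(A),\lambda_{r^*}(B_0)\ge\sigma>0$. Then*

$$
\|RB_0^\top\|_F^2+\|A^\top R\|_F^2\ge\sigma^2\|R\|_F^2 .
$$

*Proof.* Let $P$ be the orthogonal projector onto the common row space. The rows of $RP$ lie in the row space of $B_0$, so

$$
\|RB_0^\top\|_F=\|RPB_0^\top\|_F\ge\sigma\|RP\|_F .
$$

The columns of $R(I-P)=AB(I-P)$ lie in the range of $A$, so

$$
\|A^\top R\|_F\ge\|A^\top R(I-P)\|_F\ge\sigma\|R(I-P)\|_F .
$$

Square the two inequalities and add. □

### A.3 One-Step Propagation

Consider any sequence $(A_t,B_t)$ started from (3). Define its deviations $E_{t,A}$ and $E_{t,B}$ from exact gradient descent by

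$$
A_{t+1}=A_t-\eta\widehat\Sigma R_tB_t^\top+\eta E_{t,A},\qquad
B_{t+1}=B_t-\eta A_t^\top\widehat\Sigma R_t+\eta E_{t,B}. \tag{6}
$$

We say that *step $t$ has error at most $q$* if $\|E_{t,A}\|_F+\|E_{t,B}\|_F\le q$.

Now let $r=r^*$, and suppose $\|\widehat\Sigma-I\|_{op}\le h\le h_0:=\min\{1/4,\sqrt\mu/25\}$. Then $G=\widehat\Sigma\Delta$ has the row space of $\Delta$, and its $r^*$ nonzero singular values lie in $[3\mu/4,5\lambda/4]$. By (3), these are the squared singular values of both $A_0$ and $B_0$. Moreover, $B_0$ has the row space of $\Delta$, and $A_0B_0=G$. Thus

$$
e_0=\|(\widehat\Sigma-I)\Delta\|_F\le\sqrt{r^*}\,\lambda\,\|\widehat\Sigma-I\|_{op}. \tag{7}
$$

Weyl's inequality gives

$$
D_t\le h\quad\Longrightarrow\quad\lambda_i^2(A_t),\ \lambda_i^2(B_t)\in[2\mu/3,\,2\lambda]\quad\text{for }1\le i\le r^*. \tag{8}
$$

This includes $t=0$, since $D_0=0$.

**Lemma A.3 (One step).** *Let $r=r^*$. There are constants $h\in(0,h_0]$ and $K>0$ with the following property. If $\|\widehat\Sigma-I\|_{op}\le h$, $D_t\le h$, and step $t$ has error at most $q\le1$, then*

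$$
e_{t+1}\le(1-\eta\mu/4)e_t+K\eta q,\qquad D_{t+1}\le D_t+K\eta(e_t+q).
$$

*Proof.* The implied constants below are uniform over $h\le h_0$, and we fix $h$ at the end.

By (6) and (8), the increments $a=A_{t+1}-A_t$ and $b=B_{t+1}-B_t$ are $\eta\,O(e_t+q)$. This proves the bound on $D_{t+1}$.

The identity $R_t=R_0+(A_t-A_0)B_t+A_0(B_t-B_0)$, with (7) and (8), gives $e_t=O(h)$. Since $\eta=O(1)$ and $q\le1$, it follows that $ab=\eta^2O(e_t^2+q^2)=\eta\,O(he_t+q)$. Therefore

$$
\begin{aligned}
R_{t+1}&=R_t+aB_t+A_tb+ab\\
&=R_t-\eta\big(\widehat\Sigma R_tB_t^\top B_t+A_tA_t^\top\widehat\Sigma R_t\big)+\eta\,O(he_t+q)\\
&=R_t-\eta L+\eta\,O(he_t+q),\qquad L:=R_tB_0^\top B_0+A_tA_t^\top R_t .
\end{aligned}
$$

The last line replaces $\widehat\Sigma$ by $I$ and $B_t$ by $B_0$, each at a cost of $\eta\,O(he_t)$.

Put $g=\langle R_t,L\rangle=\|R_tB_0^\top\|_F^2+\|A_t^\top R_t\|_F^2$. By (8), $\|L\|_F^2\le4\lambda g$. By (8) and Lemma A.2, $g\ge\frac23\mu e_t^2$. Since $4\lambda\eta\le1$,

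$$
\|R_t-\eta L\|_F^2\le e_t^2-2\eta g+4\lambda\eta^2g\le e_t^2-\eta g\le(1-\eta\mu/3)^2e_t^2 .
$$

Hence $e_{t+1}\le(1-\eta\mu/3)e_t+K\eta(he_t+q)$ for a constant $K$ independent of $h$. Take $h=\min\{h_0,\mu/(12K)\}$. □

## B CONVERGENCE ANALYSIS

### B.1 Quantization Perturbation Bound

**Lemma B.1 (Rounding error).** *There is a constant $C_0$ with the following property, for any $r\ge r^*$. If $z\le1$, $\|\widehat\Sigma\|_{op}\le2$ and $\|A_t\|_{op},\|B_t\|_{op}\le2\sqrt\lambda$, then step $t$ of (2) has error at most $C_0z$.*

*Proof.* Divide $X$ and $Y$ by $\sqrt N$. For $i\in\{d,l,o,r\}$, replace $\mathcal Q_i$ by $u\mapsto\mathcal Q_i(\sqrt Nu)/\sqrt N$, which satisfies Assumption 3.2 with the same $\epsilon_i$. This rewrites (2) without the factors $1/N$, and the inputs $X,Y,W^\natural,A_t,B_t$ now have operator norm $O(1)$.

The two gradients are built from these inputs by a fixed number of operations. For an intermediate matrix, let $\overline M$ be its computed value and $M$ its value with all quantizers removed. Then $\|M\|_{op}=O(1)$. We claim that $\overline M=M+O(z)$. This holds for the inputs, and each operation preserves it:

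- *Sums, differences and transposes.* This is immediate.
- *Products.* Write $\overline M_1\overline M_2-M_1M_2=(\overline M_1-M_1)\overline M_2+M_1(\overline M_2-M_2)$. Here $\|\overline M_2\|_{op}=O(1)$, because $z\le1$.
- *Quantization.* The exact values of the seven quantized matrices are $X$, $W^\natural$, $A_t$, $B_t$, $XA_t$, $XR_t$ and $XR_tB_t^\top$. Each has rank at most $d$, so $\|M\|_F=O(\sqrt d)$. Thus $\|\mathcal Q_i(\overline M)-\overline M\|_F\le\epsilon_{\max}\|\overline M\|_F=O(\epsilon_{\max}(\sqrt d+z))=O(z)$.

The exact values of the two gradients are $\widehat\Sigma R_tB_t^\top$ and $A_t^\top\widehat\Sigma R_t$, so the claim proves the lemma. □

### B.2 Covariance Control

**Lemma B.2 (Covariance).** *For each constant $\delta\in(0,1)$, there are constants $c,C>0$ such that $N\ge Cd$ implies $\|\widehat\Sigma-I\|_{op}\le\delta$ with probability at least $1-2e^{-cN}$.*

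*Proof.* We use Theorem 4.6.1 of Vershynin (2018). Let $X\in\mathbb R^{N\times d}$ have independent, centered, isotropic rows of sub-Gaussian norm at most $\nu$, and let $u\ge0$. The theorem states that, with probability at least $1-2e^{-u^2}$, all $d$ singular values of $X$ lie within $C'\nu^2(\sqrt d+u)$ of $\sqrt N$. Here $C'$ is an absolute constant.

Take $u=\delta\sqrt N/(6C'\nu^2)$, and choose $C$ so that $N\ge Cd$ gives $\sqrt d\le u$. The eigenvalues of $\widehat\Sigma$ then lie in $[(1-\delta/3)^2,(1+\delta/3)^2]\subset[1-\delta,1+\delta]$. □

### B.3 Finite-Horizon Induction

Fix $h$ and $K$ as in Lemma A.3.

**Proposition B.3 (Induction).** *Let $r=r^*$. There is a constant $c_1\in(0,h]$ with the following property. Suppose that $\|\widehat\Sigma-I\|_{op}\le c_1$ and $(1+T\eta)q\le c_1$, and that every step $t<T$ with $D_t\le h$ has error at most $q$. Then, for all $t\le T$,*

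$$
D_t\le h,\qquad e_t\le(1-\eta\mu/4)^te_0+4Kq/\mu .
$$

*Proof.* Let $t\le T$, and assume $D_s\le h$ for all $s<t$. This is vacuous for $t=0$. Lemma A.3 applies to all steps $s<t$, and iterating its first inequality gives the stated bound on $e_s$ for every $s\le t$. Summing its second inequality and using (7),

$$
D_t\le K\eta\sum_{s<t}(e_s+q)\le\frac{4K}\mu e_0+K\Big(1+\frac{4K}\mu\Big)T\eta q
\le K\left(\frac{4\sqrt{r^*}\lambda}\mu+1+\frac{4K}\mu\right)c_1 .
$$

Choose $c_1\le h$ so that the right-hand side is at most $h$. This closes the induction. □

**Proof of Theorem 4.2.** Work on the event of Lemma B.2 with $\delta=c_1$. This event depends only on $X$. Decrease $c$ so that $c\le\min\{1,c_1/C_0\}$, and set $q=C_0z$. Then (4) gives $z\le1$ and $(1+T\eta)q\le c_1$. By (8) and Lemma B.1, every step with $D_t\le h$ has error at most $q$. Proposition B.3 and (7) now give (5). □

**Proof of Theorem 4.3.** By Lemma A.1, $A_tB_t=A_t'B_t'$ for all $t$. Apply Theorem 4.2 to $(A_t',B_t')$. □

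## C ERRORS THAT DO NOT PRESERVE ZEROS

Arbitrary additive gradient errors can move the surplus coordinates. Proposition B.3 still applies if we count their product as one more error. Combined with Lemmas B.1 and B.2, the next result gives a second proof of the over rank case of (1), which does not use the invariance in Lemma A.1.

**Proposition C.1 (Additive errors).** *Let $r\ge r^*$ and $\tau=T\eta$. There are constants $c_2,C>0$ with the following property. Let $(A_t,B_t)$ be any sequence started from (3), in which every step $t<T$ with $\|A_t\|_{op},\|B_t\|_{op}\le2\sqrt\lambda$ has error at most $q$. If $\|\widehat\Sigma-I\|_{op}\le c_2$ and $(1+\tau)^{3/2}q\le c_2$, then*

$$
e_T\le C\big[(1-\eta\mu/4)^T+q+(\tau q)^2\big].
$$

*Proof.* Let $A_t'$ and $B_t'$ now denote the first $r^*$ columns of $A_t$ and rows of $B_t$, and let $A_t''$ and $B_t''$ denote the remaining ones. Put $v_t=\|A_t''\|_F+\|B_t''\|_F$, so that $v_0=0$. Put $q'=q+8\sqrt\lambda(\tau q)^2$, so that $(1+\tau)q'=O(c_2)$. For small enough $c_2$, we show by induction on $t\le T$ that

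$$
v_t\le2\tau q,\qquad\|A_t\|_{op},\|B_t\|_{op}\le2\sqrt\lambda . \tag{9}
$$

Assume (9) at all times $s<t$. Then $\|A_s''B_s''\|_F\le v_s^2/4\le(\tau q)^2$. By (6), each step $s<t$ of the rank $r^*$ sequence $(A_s',B_s')$ has error at most $q'$. Proposition B.3 with horizon $t$, together with (8), gives for $s\le t$

$$
\|A_s'\|_{op},\|B_s'\|_{op}\le\sqrt{2\lambda},\qquad
\|A_s'B_s'-\Delta\|_F\le(1-\eta\mu/4)^se_0+4Kq'/\mu . \tag{10}
$$

Hence $\eta\sum_{s<t}e_s=O(e_0+\tau q')=O(c_2)$. The surplus part of (6) gives $v_{s+1}\le(1+2\eta e_s)v_s+\eta q$ for $s<t$, so

$$
v_t\le\tau q\,\exp\Big(2\eta\sum_{s<t}e_s\Big)\le2\tau q .
$$

It follows that $\|A_t\|_{op},\|B_t\|_{op}\le\sqrt{2\lambda}+2c_2\le2\sqrt\lambda$, which proves (9). Finally, $e_T\le\|A_T'B_T'-\Delta\|_F+(\tau q)^2$, and (10) completes the proof. □
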